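# Change-point Thompson Sampling with a Randomized Hazard adapts to an Unknown Number of Change-points

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies multi-armed bandits whose means change at unknown times, an unknown number of times. The natural Bayesian strategy is Thompson sampling on the posterior of an online change-point detector, and it needs a hazard rate. We first prove that learning this rate through a hyper-prior fails: with $S\le T^{1/4}$ stationary segments, the regret can be nearly $T^{3/4}$ instead of $\sqrt{ST}\le T^{5/8}$. We then prove that randomizing the hazard succeeds. The resulting strategy is exact posterior sampling under a prior drawn once at random, with no test, restart, window or forced exploration. On $K$ arms its regret is $\tilde O(K^{3/4}\sqrt{ST})$ for all $S$ simultaneously, and it also adapts to unknown drift. The dependence on $S$ and $T$ is optimal. A bound $\tilde O(K\sqrt{ST})$ holds when prices, available arms or finite contexts vary arbitrarily at every round. To our knowledge, no strategy of any kind was known to reach $\sqrt{ST}$ in that setting without knowing $S$.

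## 1. Introduction and related works

The Bayesian Online Change-point Detector (BOCPD) of Fearnhead & Liu (2007) and Adams & MacKay (2007) maintains a posterior over the runlength, the time elapsed since the last change. Mellor & Shapiro (2013) and Alami et al. (2016) combined it with Thompson sampling to play non-stationary bandits, with good empirical results. With this application in view, Alami et al. (2020) analyzed a simplified and restarted detector. They pointed out two obstacles in the original: its posterior sums over exponentially many segmentations, and its hazard must be known. We ask whether sampling from a full change-point posterior can be optimal when the frequency of changes is unknown.

The published guarantees for Thompson sampling do not answer this. Sliding-window and discounted versions (Trovò et al., 2020; Qi et al., 2023; Fiandri et al., 2024) have gap-dependent bounds and need tuning. Min & Russo (2023) bound the regret averaged over the prior.

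Among non-Bayesian strategies, Exp3.S (Auer et al., 2002) has regret $\tilde O(\sqrt{KST})$ when $S$ is known. Auer et al. (2019), Chen et al. (2019), Wei & Luo (2021) and Suk & Kpotufe (2022) remove this knowledge through tests, restarts and randomly scheduled exploration phases. These works either have no contexts, or count changes of the context distribution or of the optimal value as non-stationarity. When the decision problem varies at every round, the parameter-free bound of Cheung et al. (2019) has order at least $T^{3/4}$.

We use several known ideas. Exploring at random times to adapt to $S$ comes from Auer et al. (2019). Hazards inversely proportional to the runlength go back to Willems (1996), and Alami et al. (2020) recommend a similar tuning. Telescoping logarithmic weights is standard in tracking experts (Herbster & Warmuth, 1998). Bounding underestimation by posterior odds is due to Agrawal & Goyal (2013).

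Section 2 gives the setting. Section 3 shows that learning the hazard fails (Theorem 1). Section 4 introduces the strategy, and Section 5 gives the main result (Theorem 2). Complete proofs are in the appendices.

## 2. Non-stationary bandit setting

There are $K$ arms and $T\ge3$ rounds, with $2\le K\le T$.

**Definition 1 (Environment).** An environment fixes in advance means $\mu_{a,t}\in[0,1]$ and non-decreasing, 1-Lipschitz payoff functions $v_{a,t}:[0,1]\to[0,1]$. At round $t$, the agent sees $(v_{a,t})_a$, plays an arm $A_t$, and observes an independent Bernoulli variable $Y_t\sim\mathcal B(\mu_{A_t,t})$. The environment is *classical* if every $v_{a,t}$ is the identity.

**Remark 1 (Interest of payoff functions).** A payoff proportional to $\mu$ models a known price per click. A constant payoff models a safe option. Giving payoff $(1+\mu)/2$ to available arms and $0$ to the others models changing availability. This includes finite contextual bandits with any context sequence, by taking context-action pairs as arms.

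**Performance assessment.** The regret is
$$\mathcal R_T=\mathbb E\sum_{t=1}^T\Big[\max_a v_{a,t}(\mu_{a,t})-v_{A_t,t}(\mu_{A_t,t})\Big].$$
Let $S$ be the number of maximal intervals on which all means are constant, and let $V=\sum_{t<T}\max_a|\mu_{a,t+1}-\mu_{a,t}|$. Changes of the payoff functions are not counted.

Even in classical environments with $S$ or $V$ known, the minimax regret is $\Omega(\sqrt{KST})$ for $KS\le T$, by repeating the construction of Auer et al. (2002) on $S$ segments. It is $\Omega((KV)^{1/3}T^{2/3})$ for $1/K\le V\le T/K$ (Besbes et al., 2014).

**Definition 2 (Stable interval).** For an interval of rounds $I$, write $\mu_a^I=\mu_{a,\min I}$. The interval is *stable* if $|\mu_{a,t}-\mu_a^I|\le|I|^{-1/2}$ for all $a$ and $t\in I$. Let $M$ be the least number of stable intervals partitioning $\{1,\dots,T\}$.

**Notation 1.** We set $L=1+\log T$. The letters $c,C$ denote positive absolute constants that may change between lines. Numbered constants are fixed.

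## 3. The original Change-point Thompson Sampling (CTS)

### 3.1. Learning with a known hazard

In the per-arm model of Mellor & Shapiro (2013), arms are independent and each mean starts uniformly on $[0,1]$. Between two rounds, with probability $h$, the mean is redrawn from a kernel $Q'$, which they take to be uniform. CTS samples each current mean $\vartheta_{a,t}$ from its posterior and plays an arm maximizing $v_{a,t}(\vartheta_{a,t})$.

### 3.2. Learning the hazard

The usual remedy for an unknown $h$ is a hyper-prior $\rho$ on the hazard of each arm (Wilson et al., 2010; Mellor & Shapiro, 2013). It does not give adaptation.

**Theorem 1 (Learning the hazard fails).** *Fix $k>0$ and $\beta\in(0,1/8)$. Assume that $\rho([0,1/T])\ge T^{-k}$, and that $Q'$ has a density with $Q'(\theta,[\frac14,\frac34])\ge L^{-2}$ for every $\theta$. Both may depend on $T$. For all $T\ge T_0(k,\beta)$, there is a two-armed environment with $S\le T^{1/4}$ on which CTS has regret at least $T^{3/4-4\beta}$.*

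This covers every fixed Beta hyper-prior. The environment opposes a safe option to an arm that is occasionally excellent. Each good period is preceded by a quiet one, which removes any suspicion of a change. The good periods are then missed, and the data remain indistinguishable from stationary data.

## 4. The Randomized-Hazard Change-point Thompson Sampling algorithm (RH-CTS)

### 4.1. Introducing jumps of every size

Let $n=\lceil\sqrt T\rceil$ and $\Theta=\{0,1/n,\dots,1\}$. At a change, the level moves according to the Markov kernel
$$Q(\theta,\theta')=\frac{1}{Z_\theta\,(1+n|\theta-\theta'|)},\qquad\theta,\theta'\in\Theta,$$
whose normalization satisfies $Z_\theta\le CL$.

### 4.2. Introducing a randomized hazard

Fix $\kappa\in[1/K,1]$ and set $\eta=\kappa/(40L^2)$. Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$, shared by all arms. A level that began at round $s$ changes after round $t$ with probability
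$$H_{s,t}=\min\Big\{\frac12,\ \frac{\eta}{U_t\,(t-s+1)}\Big\}.\tag{1}$$

A *forecaster* is a pair $(s,\theta)$, made of a starting time and a level. Observations are randomized to keep likelihoods bounded, and we write $q_\theta(1)=1-q_\theta(0)=\frac14+\frac\theta2$.

**Algorithm 1 (RH-CTS).** Start with $\pi_{a,1}$ uniform on $\{1\}\times\Theta$. For $t=1,\dots,T$:

1. Draw a level $\vartheta_{a,t}$ from each $\pi_{a,t}$, independently. Play $A_t\in\arg\max_a v_{a,t}(\vartheta_{a,t})$.
2. Observe $Y_t$ and draw $x_t\sim\mathcal B(\frac14+\frac{Y_t}2)$.
3. Set $\pi^+_{a,t}(s,\theta)\propto q_\theta(x_t)\pi_{a,t}(s,\theta)$ for $a=A_t$, and $\pi^+_{a,t}=\pi_{a,t}$ otherwise.
4. Draw $U_t$. For every arm, set
$$\pi_{a,t+1}(s,\theta)=(1-H_{s,t})\,\pi^+_{a,t}(s,\theta)\quad(s\le t),$$
$$\pi_{a,t+1}(t+1,\theta')=\sum_{s,\theta}H_{s,t}\,\pi^+_{a,t}(s,\theta)\,Q(\theta,\theta').$$

### 4.3. Discussion about RH-CTS

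Given $(U_t)$, this is the exact posterior of a change-point model for the observations $x_t$. No segmentation is discarded, and a round costs $O(KT^{3/2})$ operations.

The intuition for (1) is as follows. Suppose an arm of runlength $\alpha$ improves for a while, and missing this would cost regret $b$. With probability about $b^2/\alpha$, some $U_t$ is small enough to make the agent notice in time. The runlength then falls by about $\alpha$. Runlengths grow by only one per round, so the missed opportunities satisfy $\sum_i b_i^2\lesssim T$. Hence $\sum_i b_i\lesssim\sqrt{ST}$, although $S$ is never estimated.

## 5. Performance guarantees

### 5.1. Non-asymptotic analysis of RH-CTS

**Theorem 2 (Adaptive regret).** *Let $J=1$ for classical environments and $J=K$ otherwise. In every environment, RH-CTS satisfies*
$$\mathcal R_T\le CL^6\Big(K\sqrt\kappa+\sqrt{JK/\kappa}\Big)\sqrt{MT}.$$

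**Corollary 1 (Unknown switches and drift).** *With $\kappa=1$, in every environment,*
$$\mathcal R_T\le CL^6K\min\big\{\sqrt{ST},\ \sqrt T+V^{1/3}T^{2/3}\big\}.$$
*With $\kappa=K^{-1/2}$, the factor $K$ becomes $K^{3/4}$ in classical environments.*

**Discussion about optimality.** There is no condition on gaps, sizes of changes or lengths of segments. The dependence on $S$, $V$ and $T$ matches the lower bounds up to logarithms. The dependence on $K$ does not. For classical switching environments we lose $K^{1/4}$ relative to Auer et al. (2019).

For general payoff functions, $\tilde O(K\sqrt{ST})$ is also what Exp4.S (Luo et al., 2018) gives on a grid of mean vectors. That approach needs $S$ and takes time exponential in $K$.

### 5.2. Sketch of proof for the regret control

Fix $\epsilon\in(0,1]$ and $r=10^{-4}\epsilon/L$. A stable interval is *long* if $|I|\ge r^{-2}$. Write $\mathbb E_u$ for expectation given the history before round $u$, which includes $U_1,\dots,U_{u-1}$. Since $H_{s,t}\ge\eta/T$, there is a constant $C_0$ such that
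$$\pi_{a,t}(t,\theta)\ge T^{-C_0}\quad\text{for all }a,t,\theta.\tag{2}$$

The first two lemmas hold after any history, and therefore also at stopping times.

**Lemma 1 (Overestimation).** *Let $I$ be stable and $u\in I$. Let $W\subset I\cap[u,T]$ be determined by the history before $u$. For each arm $a$,*
$$\mathbb E_u\,\#\{t\in W:A_t=a,\ \vartheta_{a,t}>\mu_a^I+\epsilon\}\le C\Big(\frac{\sqrt{\kappa L|W|}}{\epsilon}+\frac L{\epsilon^2}\Big).$$

Say that arm $a$ is *missed* at $t\in I$ if $\max_b v_{b,t}(\vartheta_{b,t})<v_{a,t}(\mu^I_a)-\epsilon$. For $y\in(0,\frac12]$, say that it is *$y$-refreshed* at $u\in I$ if
$$\pi^+_{a,u-1}\big(\theta<\mu_a^I-\epsilon,\ H_{s,u-1}<y\big)\le T^{-C_0}.$$

**Lemma 2 (One large hazard suffices).** *Let $I$ be long, and let arm $a$ be $y$-refreshed at $u\in I$. Then*
$$\mathbb E_u\,\#\{t\in I,\ t\ge u:a\text{ is missed at }t\}\le\frac{CL^4}{y\epsilon^2}.$$

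The chance of a refresh depends on the age of the forecasters that are too low. To control it, fix a partition into $M$ stable intervals. Arm $a$ is *measured* in an interval $I'$ of the partition if $I'$ is long and $a$ is played there at least $N=\lceil C_1L^2/\epsilon^2\rceil$ times. Such an interval *excludes* the levels with $|\theta-\mu_a^{I'}|>\epsilon/4$.

For a long interval $I$, go backward through the earlier intervals in which $a$ was measured, until together they exclude every level below $\mu_a^I-\epsilon$. Let $\sigma_a(I)$ be the first round of the interval where this stops, or $1$ if it never stops. Put $\alpha_a(I)=\min I-\sigma_a(I)$.

**Lemma 3 (Age of the wrong forecasters).** *For $C_1$ large enough:*

*(i) There is an event $\mathcal E$ of probability at least $1-T^{-2}$ on which, for every long $I$ of the partition, every $a$ and every $t\in I$,*
$$\pi^+_{a,t}\big(\theta<\mu_a^I-\epsilon,\ s<\sigma_a(I)\big)\le T^{-C_0}.$$

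*(ii) On every trajectory, $\sum_{I:\,a\text{ measured in }I}\alpha_a(I)\le2T$ for each $a$.*

Appendix B combines these lemmas to turn the intuition of Section 4.3 into a proof.

## 6. Extension to bounded rewards

The proof of Theorem 2 uses $Y_t$ only through the conditional law of $x_t$. The theorem therefore holds unchanged for any observation $Y_t\in[0,1]$ with conditional mean $\mu_{A_t,t}$.

## 7. Conclusion and future work

Posterior sampling can adapt to unknown non-stationarity without tests or restarts, even when the decision problem changes at every round. A hyper-prior on a constant hazard does not achieve this. We do not know whether another prior gives the optimal dependence on $K$, or whether the factor $U_t$ can be removed from (1). The constants are not optimized, and we report no experiments.

## A. Proofs of the lemmas

### A.1. Preliminaries

Fix an arm and drop its index. Let $\mu=\mu^I$, let $\theta^*$ be a grid point nearest to $\mu$, and let $p_t$ be the conditional probability of playing the arm at round $t$. Unmarked sums run over $t\in I$, $t\ge u$.

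Put $\bar H_{s,t}=\mathbb EH_{s,t}$ and $g_{s,t}=\sum_{t'=t}^T\bar H_{s,t'}$. With $z=\eta/(t-s+1)$, we have $\bar H_{s,t}=z(1+\log\frac1{2z})\le4Lz$. Hence
$$0\le g_{s,t}\le\kappa/10.\tag{3}$$

Let $d(\theta,\theta')$ be the Kullback-Leibler divergence from $q_\theta$ to $q_{\theta'}$. Pinsker's inequality and the $\chi^2$ bound give
$$\tfrac12(\theta-\theta')^2\le d(\theta,\theta')\le\tfrac43(\theta-\theta')^2.$$

For a function $f\ge0$ of $(s,\theta)$, write $\pi_t(f)$ for its integral, $m_t(f)=\pi_t(\theta f)/\pi_t(f)$, and $m_t=m_t(1)$. Since $q_\theta$ is affine in $\theta$, playing the arm multiplies $\pi_t(f)$ by $q_{m_t(f)}(x_t)/q_{m_t}(x_t)$. Therefore
$$\mathbb E_t\log\frac{\pi_t^+(f)}{\pi_t(f)}=p_t\big[d(\mu_t,m_t)-d(\mu_t,m_t(f))\big].\tag{4}$$

### A.2. Proof of Lemma 1

We telescope (4) for three choices of $f$.

**Prediction loss.** Let $f$ be the indicator of $(u,\theta^*)$. Its initial mass is at least $T^{-C_0}$. Step 4 lowers its logarithm by at most $2H_{u,t}$, and $d(\mu_t,\theta^*)\le C/|I|$. With (3), this gives
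$$\mathbb E_u\sum p_t\,d(\mu_t,m_t)\le CL.\tag{5}$$

**Total hazard.** Let $f_t=\kappa+g_{s,t}\in[\kappa,1.1\kappa]$ and $\bar h_t=\pi_t^+(\bar H_{\cdot,t})$. Averaging over $U_t$ and using (3),
$$\mathbb E_{U_t}\pi_{t+1}(f_{t+1})\le\pi_t^+(f_{t+1})+\tfrac\kappa{10}\bar h_t\le\pi_t^+(f_t)-0.9\,\bar h_t.$$
By Jensen's inequality, Step 4 lowers the expected logarithm by at least $\bar h_t/(2\kappa)$. By (4), Step 3 raises it by at most $p_td(\mu_t,m_t)$. Its range is at most $\log1.1$, so
$$\mathbb E_u\sum\bar h_t\le C\kappa L.\tag{6}$$

**Posterior tails.** Let $f=z+\mathbb 1_E$, with $E\subset\Theta$ and $z\in[1/T,1]$. Step 4 raises the expected logarithm by at most $\bar h_t/z$, and its range is at most $\log(2T)$. Thus (4)–(6) give
$$\mathbb E_u\sum p_t\,d(\mu_t,m_t(f))\le CL(1+\kappa/z).$$
Moreover,
$$\frac{\pi_t((\theta-\mu)\mathbb 1_E)}{z+\pi_t(E)}=(m_t(f)-\mu)-\frac{z}{z+\pi_t(E)}(m_t-\mu),$$
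and $(\theta-\mu)^2\le4d(\mu_t,\theta)+2/|I|$. Consequently,
$$\mathbb E_u\sum p_t\Big(\frac{\pi_t((\theta-\mu)\mathbb 1_E)}{z+\pi_t(E)}\Big)^2\le CL(1+\kappa/z).\tag{7}$$

Take $E=\{\theta>\mu+\epsilon\}$. The conditional probability of the event in the lemma is at most
$$\min\{p_t,\pi_t(E)\}\le z+4p_t\Big(\frac{\pi_t(E)}{z+\pi_t(E)}\Big)^2.$$
By (7), the expected count is at most $z|W|+CL(1+\kappa/z)/\epsilon^2$. For non-empty $W$, choose $z=\sqrt{\kappa L/|W|}/\epsilon\ge1/T$. If this exceeds $1$, the trivial bound $|W|$ suffices. ∎

Applying (7) with $z=1$ to $\{\theta>\mu\}$ and $\{\theta<\mu\}$ also gives
$$\mathbb E_u\sum p_t\,\pi_t(|\theta-\mu|)^2\le CL.\tag{8}$$

### A.3. Proof of Lemma 2

Since $I$ is long, $|\mu_t-\mu|\le r$ and $r\ge1/n$. Define
$$B=\{\theta\in\Theta:|\theta-\mu|\le r\},\qquad E_D=\{\theta\in\Theta:D<\mu-\theta\le2D\},$$
for $D=\epsilon,2\epsilon,4\epsilon,\dots$, ignoring empty sets.

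**Step 1: the kernel.** We claim that
$$Q(\theta,B)\ge\frac{cr}{LD}\quad(\theta\in E_D),\qquad Q(\theta,E_D)\le\frac{CLD}{r}Q(\theta,B)\quad(\theta\in\Theta).\tag{9}$$
The set $B$ has at least $rn/2$ points. With $z=|\theta-\mu|$, this gives $Z_\theta Q(\theta,B)\ge r/(2z+4r)$, which proves both claims when $z\le4D$. When $z>4D$, the set $E_D$ has at most $2Dn$ points, each at distance at least $z/2$ from $\theta$. Then $Z_\theta Q(\theta,E_D)\le4D/z$, which proves the second claim.

**Step 2: a contraction.** Let $\gamma=1-1/L\ge1/2$. Suppose $|\theta-\mu|\ge D'\ge\epsilon/4$ and $|\theta'-\mu|\le r$. For $x\sim q_{\mu_t}$, the ratio $\zeta=q_\theta(x)/q_{\theta'}(x)$ satisfies
$$\mathbb E\zeta^\gamma\le1-cD'^2/L.\tag{10}$$
Indeed, $\zeta\in[\frac13,3]$, so Taylor's formula gives $\zeta^\gamma\le1+\gamma(\zeta-1)-(\zeta-1)^2/(36L)$. With $\Delta=|\theta-\theta'|\ge D'/2$, we have $|\zeta-1|\ge2\Delta/3$ and
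$$\mathbb E\zeta-1=\frac{(\theta-\theta')(\mu_t-\theta')}{4q_{\theta'}(0)q_{\theta'}(1)}\le\frac{8r\Delta}3\le\frac{\Delta^2}{162L}.$$
This proves (10).

**Step 3: new mass near the truth.** Let $f_t=(1-2g_{s,t})\mathbb 1_B$, which lies in $[0.8,1]$ on $B$. Define
$$O_t=\pi_t^+\big((1-H_{\cdot,t})f_{t+1}\big),\qquad\omega_t=1-\frac{O_t}{\pi_{t+1}(f_{t+1})}.$$
Thus $\omega_t$ is the share of $\pi_{t+1}(f_{t+1})$ held by new forecasters. By (2), $\omega_t\ge0.8\,T^{-C_0}$.

Put $z_t=\pi_t^+(\bar H_{\cdot,t}\mathbb 1_B)/\pi_t^+(f_{t+1})$, so that $\pi_t^+(f_t)=(1-2z_t)\pi_t^+(f_{t+1})$. Since $1/(1-h)\le1+2h$ on $[0,\frac12]$,
$$\mathbb E_{U_t}\big[\pi_t^+(f_t)/O_t\big]\le(1-2z_t)(1+2z_t)\le1.\tag{11}$$
Jensen's inequality then gives
$$\mathbb E_{U_t}\log\pi_{t+1}(f_{t+1})\ge\log\pi_t^+(f_t)+\mathbb E_{U_t}\omega_t.$$

Conditioning on $B$ can only lower the mean of $|\theta-\mu|$. Hence $|m_t(f_t)-\mu|\le\frac54\pi_t(|\theta-\mu|)$. Telescoping with (2), (4) and (8) yields
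$$\mathbb E_u\sum\omega_t\le CL.\tag{12}$$

**Step 4: the odds.** Let $R_t=\pi_t(E_D)/\pi_t(f_t)$, and let $R_t^+$ be the same ratio for $\pi_t^+$. By (9),
$$R_{t+1}\le R_t^+\,\frac{\pi_t^+(f_t)}{O_t}+\frac{CLD}r\,\omega_t.$$
The map $z\mapsto z^\gamma$ is concave and subadditive, and $z^\gamma\le Cz$ for $z\ge0.8\,T^{-C_0}$. Using (10) and (11),
$$\mathbb E_tR_{t+1}^\gamma\le\Big(1-\frac{cp_tD^2}L\Big)R_t^\gamma+\frac{CLD}r\,\mathbb E_t\omega_t.$$
Also $R_t\le CR_t^\gamma$, because $R_t\le2T^{C_0}$. Telescoping and (12) give
$$\mathbb E_u\sum p_tR_t\le\frac{CL}{D^2}\Big(R_u+\frac{L^2D}r\Big).$$

The mass $\pi_u(E_D)$ has three parts:

- Old forecasters whose hazard was below $y$ contribute at most $2$ to $R_u$, by (2) and the refresh condition.
- The other old forecasters sent a fraction at least $cyr/(LD)$ of their mass to $B$. They contribute at most $CLD/(ry)$.
- New forecasters contribute at most $CLD/r$, by (9).

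Thus $R_u\le CLD/(ry)$. Summing over $D$,
$$\mathbb E_u\sum p_t\,\frac{\pi_t(\theta<\mu-\epsilon)}{\pi_t(B)}\le\frac{CL^4}{y\epsilon^2}.\tag{13}$$

Finally, let $e_t$ be the conditional probability that all other sampled payoffs are below $v_t(\mu)-\epsilon$. The arm is missed with probability at most $e_t\,\pi_t(\theta<\mu-\epsilon)$. It is played with probability $p_t\ge e_t\,\pi_t(B)$. The lemma follows from (13). ∎

### A.4. Proof of Lemma 3

**(i)** By independence and (3), $\mathbb E\prod_{t\ge s}(1-H_{s,t})^{-1}\le e^{0.2}$. Hence, except with probability $2T^{-4}$,
$$\prod_{t\ge s}(1-H_{s,t})\ge T^{-5}\quad\text{for every }s.$$

Consider a long interval $[\tau,\tau')$ of the partition, its grid point $\theta^*$, and a level $\theta$ more than $\epsilon/4$ from its reference mean. Let $\Lambda$ be the product of $q_\theta(x_t)/q_{\theta^*}(x_t)$ over the $m$ plays of the arm in this interval. By (10), $\Lambda^\gamma(1-c\epsilon^2/L)^{-m}$ has expectation at most $1$.

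There are at most $T^3$ choices of arm, interval and level. Except with probability $T^{-3}$, all these variables are therefore at most $T^6$. Let $\mathcal E$ be the intersection of the two good events. On $\mathcal E$, for $C_1$ large enough, $m\ge N$ implies $\Lambda\le T^{-3C_0-11}$.

Suppose the interval excludes $\theta$, and follow the total mass of the forecasters $(s,\theta)$ with $s<\tau$. Comparing it with the mass of $(\tau,\theta^*)$ and using (2), it is at most $T^{C_0+5}\Lambda$ at round $\tau'$. From then on, it receives the same likelihood factors as $(\tau',\theta)$. It therefore stays below $T^{2C_0+10}\Lambda\le T^{-C_0-1}$.

If $\sigma_a(I)>1$, each level below $\mu_a^I-\epsilon$ is excluded by an earlier interval with $\tau\ge\sigma_a(I)$. Summing over at most $T$ levels proves (i). The case $\sigma_a(I)=1$ is trivial.

**(ii)** Let $\tau_1<\tau_2<\cdots$ be the first rounds of the intervals where the arm is measured, with reference means $z_1,z_2,\dots$. Put $\tau_0=1$. The range $[\sigma,\tau_i)$ attached to the $i$-th interval is a union of gaps $[\tau_j,\tau_{j+1})$.

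Suppose it contains a non-empty gap with $j\le i-2$. Then some level below $z_i-\epsilon$ is within $\epsilon/4$ of all of $z_{j+1},\dots,z_{i-1}$. So these means are within $\epsilon/2$ of each other, while $z_i-z_{j+1}>3\epsilon/4$.

For a given $j$, this cannot hold for two indices $i<i'$: the second would force $|z_i-z_{j+1}|\le\epsilon/2$. Counting also $i=j+1$, each gap is used at most twice. ∎

## B. Proof of Theorem 2 and Corollary 1

Fix $\epsilon$ and a long interval $I$ of the partition. Until Step 4, we condition on the history before $I$. Write $\alpha_a=\alpha_a(I)$, and let $\delta_I$ be the conditional probability of $\mathcal E^c$.

**Step 1: a reference arm.** Let $j_a=\lceil\log_2(\alpha_a+|I|)\rceil\in[0,2L]$. For $t\in I$, breaking ties by index, choose
$$a_t\in\arg\max_a\big\{v_{a,t}(\mu_a^I)-2\epsilon j_a\big\}.$$
At most $J$ distinct arms occur as $a_t$. Call round $t$ *fine* if $v_{A_t,t}(\mu^I_{A_t})\ge v_{a_t,t}(\mu^I_{a_t})-2\epsilon$. The definitions give three facts:

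- A fine round has regret at most $4L\epsilon+2\epsilon+2r\le8L\epsilon$.
- In a fine round, $j_{A_t}\ge j_{a_t}-1$.
- In any other round, either $a_t$ is missed or $\vartheta_{A_t,t}>\mu^I_{A_t}+\epsilon$.

Fix $j$, and let $W=\{t\in I:j_{a_t}=j\}$ and $w=|W|$. Since the environment is fixed in advance, $W$ is determined by the history before $I$. Let $X$ count the rounds of $W$ that are not fine. Define
$$G=\frac{C_2JL^4}{\epsilon^2},\qquad F(w)=C_2K\Big(\frac{\sqrt{\kappa Lw}}\epsilon+\frac L{\epsilon^2}\Big),\qquad w_0=\frac{C_3K^2\kappa L^4}{\epsilon^2},$$
where $C_2\ge1$ exceeds the constants of Lemmas 1 and 2. Since $K^2\kappa\ge K\ge J$, we can choose $C_3$ so that $w\ge w_0$ implies
$$w\ge\max\{32G,\ 16F(w),\ 4KN,\ r^{-2}\}.$$

Call round $t\in I$ a *$y$-spike* if $U_t\le\eta/(y2^j)$. Then $H_{s,t}\ge y$ whenever $t-s+1\le2^j$. On $\mathcal E$, every arm with $j_a=j$ is therefore $y$-refreshed at the next round of $I$. Whether these refreshes hold is determined before that round, so Lemma 2 applies there.

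**Step 2: the cost of $W$.** The first $y$-spike takes at most $1+y2^j/\eta$ rounds in expectation. Lemmas 1 and 2 give
$$\mathbb EX\le1+y2^j/\eta+G/y+F(w)+w\delta_I.$$
Take $y=\min\{\frac12,\sqrt{G\eta/2^j}\}$. Since also $X\le w$,
$$\mathbb EX\le2\min\big\{w,\sqrt{G2^j/\eta}\big\}+3G+F(w)+w\delta_I.\tag{14}$$

**Step 3: a large cost forces a measurement.** Suppose $w\ge w_0$, and now take $y=16G/w\le\frac12$. A $y$-spike occurs among the first $\lfloor w/2\rfloor$ rounds of $W$ with probability at least $c\min\{1,w^2\eta/(G2^j)\}$.

Condition on the history through the first such spike, and suppose the refreshes hold. Among the last $\lceil w/2\rceil$ rounds of $W$, the expected number that are not fine is at most $G/y+F(w)\le w/8$. With probability at least $1/2$, at least $w/4\ge KN$ of them are fine. Some arm $b$ with $j_b\ge j-1$ is then measured in $I$, and $\alpha_b+|I|\ge2^{j-2}$.

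Define
$$\Phi_I=|I|+\sum_b\alpha_b\,\mathbb 1\{b\text{ is measured in }I\}.$$
We have shown that $\mathbb E\Phi_I\ge2^{j-3}\big(c\min\{1,w^2\eta/(G2^j)\}-\delta_I\big)$. Rearranging, with $2^j\le2T$,
$$\min\{w^2,\ G2^j/\eta\}\le\frac{CG}\eta\big(\mathbb E\Phi_I+T\delta_I\big).$$
Together with (14), this gives, for every value of $w$,
$$\mathbb EX\le Cw_0+F(w)+w\delta_I+C\sqrt{\frac G\eta\big(\mathbb E\Phi_I+T\delta_I\big)}.\tag{15}$$

**Step 4: summation.** By Lemma 3, the unconditional expectation of $\sum_I(\Phi_I+T\delta_I)$ is at most $4KT$. Intervals that are not long contain at most $Mw_0$ rounds in total. Put
$$\Psi=\big(K\sqrt\kappa+\sqrt{JK/\kappa}\big)\sqrt{MT}.$$
Sum (15) over $j$ and $I$, and apply the Cauchy–Schwarz inequality. The expected number of rounds with regret above $8L\epsilon$ is at most
$$\frac{CL^4\Psi}\epsilon+\frac{CL^5\Psi^2}{T\epsilon^2}.$$
It is also at most $T$. Since $\min\{T,z^2/T\}\le z$, it is at most $CL^4\Psi/\epsilon$.

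Thus, for $z\in(0,1]$, the expected number of rounds with regret above $z$ is at most $CL^5\Psi/z$. Integrating over $[1/T,1]$ gives $\mathcal R_T\le1+CL^6\Psi$. ∎

**Proof of Corollary 1.** Clearly $M\le S$. Now build a partition by extending each interval until it would cease to be stable. Each interval but the last, of length $\ell_i$, accounts for variation $V_i\ge(2\ell_i)^{-1/2}$, including its outgoing step. Hölder's inequality gives
$$M-1\le\sum_i(2\ell_iV_i^2)^{1/3}\le(2T)^{1/3}V^{2/3}.$$
Substitute both bounds in Theorem 2. ∎

## C. Proof of Theorem 1

Here constants may depend on $k$ and $\beta$, and $T$ is large. Set
$$i_0=\lceil6/\beta\rceil,\qquad\mu_0=T^{-\beta/(2i_0)},\qquad h_1=L^8/T.$$
Arm 2 has the identity payoff. Arm 1 has a constant mean and a known payoff, equal to $0$ before a round $t_0\in(T/2,3T/4]$ and to $1/2$ afterwards. So arm 2 is always played before $t_0$. From then on, it is played with its posterior probability of exceeding $1/2$.

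All posteriors below concern arm 2. Let $\mathbb P_0$ be the law when its mean is always $\mu_0$.

**Step 1: the learned hazard is small.** Let $\mathcal Z_t(E)$ be the prior integral, over an event $E$, of the likelihood ratio against the constant mean $\mu_0$. It is a non-negative $\mathbb P_0$-martingale.

The uniform mixture gives a sequence of $m$ observations with $i$ ones the probability $1/((m+1)\binom mi)$. No constant mean gives it more than $1/\binom mi$. Paths without a change therefore ensure that the total mass satisfies $\mathcal Z_t\ge T^{-k-2}$.

Take $\lfloor L^6\rfloor$ equally spaced rounds in the first half, and let $\mathcal T$ be the event that all give $0$. Then $\mathbb P_0(\mathcal T)=1-o(1)$. Under any hazard $h>h_1$, a change occurs between successive checkpoints with probability at least $1/2$. The last such change lands in $[\frac14,\frac34]$ with probability at least $L^{-2}$. Hence
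$$\mathbb E_0\big[\mathcal Z_{\lfloor T/2\rfloor}(h>h_1)\mathbb 1_{\mathcal T}\big]\le\big(1-1/(8L^2)\big)^{\lfloor L^6\rfloor-1}\le e^{-L^3}.$$
By Ville's inequality, with probability $1-o(1)$ the posterior mass of $\{h>h_1\}$ stays below $T^{-2}$ throughout the second half. This holds for any sampling rule there.

**Step 2: the level is learned.** Suppose for now that arm 2 is always played, and condition the prior on $h\le h_1$. Identity (4) holds with the ordinary Bernoulli divergence. The lower bound on $\mathcal Z_T$ gives (5). Each transition raises the mass of a set of levels by at most $h_1$. The derivation of (8) therefore yields
$$\mathbb E_0\sum_t\pi_t(|\theta-\mu_0|)^2\le C(L+h_1T)\le CL^8.$$
Choose a deterministic $t_0\in(T/2,3T/4]$ whose term is at most $CL^8/T$.

Call the $\lfloor T^{1-\beta}\rfloor$ rounds starting at $t_0$ the *test period*. Let $E_0$ be the event that there is no change in this period and that the level is within $L^6/\sqrt T$ of $\mu_0$. By Step 1 and Markov's inequality, the actual posterior at $t_0$ gives $E_0$ mass $1-o(1)$, with probability $1-o(1)$.

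Over the test period, each level in $E_0$ has total divergence at most $CL^{12}T^{-\beta}/\mu_0=o(1)$ from $\mu_0$. So the posterior predictive law is within total variation $o(1)$ of $\mathbb P_0$. Under the predictive law, the posterior mass of $E_0$ is a martingale.

Call a history *calm* if its posterior gives mass at least $1/2$ to $E_0$ and at most $T^{-2}$ to $\{h>h_1\}$. By Doob's inequality, with $\mathbb P_0$-probability $1-o(1)$, the history is calm throughout the test period.

**Step 3: a hidden opportunity.** Cut the test period into slots of length $\ell_0+\ell_1$, where
$$\ell_0=\lceil T^{1/2-\beta}\rceil,\qquad\ell_1=\lceil T^{1/2-2\beta}\rceil.$$
The number of slots is of order $\sqrt T$. An *active* slot has mean $0$ for $\ell_0$ rounds, then mean $1$ for $\ell_1$ rounds.

Start an active slot from a calm history. The posterior probability of a change within it is at most $2\ell_0h_1+T^{-2}\le1/\ell_0$. After at most $L^3$ zeros and $i$ ones, the predictive probability of the slot's observations is at least $\frac14(\mu_0/2)^i$.

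Consider the paths that stay constant above $1/2$ during the slot. Let $\nu$ be their initial posterior mass, weighted by the likelihood of the slot's observations so far. It never increases, and each zero at least halves it. The probability $p$ of playing arm 2 satisfies
$$\nu\le p\le4(2/\mu_0)^i(\nu+1/\ell_0).\tag{16}$$

Except with total probability $3T^{-2}$, the following three statements hold.

- **At most $L^3$ zeros are observed.** After $\lceil2L\rceil$ zeros, (16) gives $p\le8/\ell_0$, and a binomial tail bound applies.
- **At the end of the quiet part, $\nu\le L^4/\ell_0$.** Otherwise $p\ge L^4/\ell_0$ throughout that part. A binomial tail bound would then give more than $L^3$ plays.
- **Fewer than $i_0$ ones are observed.** After $i<i_0$ ones, (16) bounds the probability of another play by $CL^4(2/\mu_0)^iT^{-\beta}\le T^{-\beta/3}$.

On this event, the slot has regret at least $\ell_1/4$. Its likelihood ratio $\Lambda$ against the constant mean $\mu_0$ is at most $2T^{\beta/2}$.

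**Step 4: many hidden opportunities.** Make each slot active independently with probability $\varphi=T^{-1/4-\beta}$, and use mean $\mu_0$ elsewhere. From a calm history, the squared Hellinger distance between this mixture and $\mathbb P_0$ over one slot is at most
$$\mathbb E_0\min\big\{\varphi^2(\Lambda-1)^2,\ \varphi|\Lambda-1|\big\}\le4\varphi^2T^\beta+3T^{-2}\le5T^{-1/2-\beta}.$$

Stop both processes at the first slot whose initial history is not calm. Multiplying the lower bounds on the conditional Hellinger affinities shows that the stopped laws are within total variation $o(1)$. Under the mixture too, every slot therefore starts from a calm history with probability $1-o(1)$.

Hence, with probability $1-o(1)$, the number of active slots is of order $T^{1/4-\beta}$, and each has regret at least $\ell_1/4$. Each active slot adds at most three segments. Some deterministic environment with $S\le T^{1/4}$ thus has regret at least $cT^{3/4-3\beta}\ge T^{3/4-4\beta}$. ∎
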